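\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Theory of Blind Speckle Regression from a Single Dark Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a signal $f\ge0$ is observed through Gaussian speckle and additive noise of
variance $\sigma^2$, the data determine only $f^2+\sigma^2$. Existing minimax
theory therefore takes $\sigma$ as known. A single zero of $f$, at an unknown
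location, identifies both quantities. We determine how well one can despeckle
with no other calibration.

Let $f$ be a hierarchical composition in $d$ variables, with dimension-adjusted
smoothness $\gamma^*$ and least component smoothness $\beta>1$, and let
$\sigma\le s\le1$. If the compositions are deep enough to involve all variables,
the minimax squared error is, up to constants,
$n^{-2\gamma^*/(2\gamma^*+1)}+\Delta_n(s)$. Here $\Delta_n(s)$ is the minimax
error for $\sigma^2$, which we find for every $s$. For constant $s$ the risk is
$n^{-(\beta+1)/(2\beta+2+d)}$, the same as for unstructured $\beta$-smooth
signals: one unknown scalar removes the whole benefit of composition. For small
$s$ the dimension $d=4$ is critical. In dimensions five and higher, reducing the
additive noise brings no improvement over a polynomially wide range of $s$. A
deep ReLU network trained with a shifted Poisson loss attains the rate, with a
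logarithmic factor on the first term only.
\end{abstract}

{\it Keywords: Speckle noise, Unknown noise level, Minimax rates, Deep neural
networks}

\section{Introduction}

\subsection{Motivation and problem formulation}

A basic model for coherent imaging is
\begin{equation}\label{eq:model}
y_i=f(\bx_i)\xi_i+\tau_i,\qquad i=1,\dots,n,
\end{equation}
where $f\ge0$ is the signal, $\xi_i\sim N(0,1)$ is speckle, and
$\tau_i\sim N(0,\sigma^2)$ is receiver noise. Jana \cite{jana} recently showed
that a deep neural network (DNN) trained by maximum likelihood recovers a
hierarchical composition $f$ at the rate $n^{-2\gamma^*/(2\gamma^*+1)}$, up to
logarithms. This rate is optimal, and it does not depend on the ambient
dimension $d$.

That result assumes that $f$ is bounded away from zero and that $\sigma$ is
known. The second assumption is made in \cite{jana} because the law of $y_i$
given $\bx_i$ depends only on
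\[
v(\bx)=f(\bx)^2+\sigma^2 .
\]
But it is the first assumption that forces the second. If $f$ vanishes
somewhere, then $\sigma^2=\min v$ and the model is identified. We call a zero of
$f$ a \emph{dark point}, and we call estimation without knowledge of $\sigma$
\emph{blind}. Three questions arise.
\begin{itemize}
\item How accurately does one dark point determine the noise level?
\item Does compositional structure still avoid the curse of dimensionality in
blind despeckling?
\item How weak must the additive noise be for the rate of \cite{jana} to be
restored?
\end{itemize}

\subsection{Our contributions}

We answer all three questions up to constant factors, uniformly over the bound
$s\in(0,1]$ on $\sigma$.
\begin{enumerate}
\item \textbf{Estimation of the noise level:} We find the minimax error
$\Delta_n(s)$ for $\sigma^2$. For $s=1$ it is $n^{-(\beta+1)/(2\beta+2+d)}$.
Compared with the optimal rate for the minimum of a $\beta$-smooth regression
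function, this gains a full derivative and has no logarithm, although $v$ is
only $\beta$-smooth and its minimizer is unknown.
\item \textbf{Blind despeckling by a DNN:} We attain the error bound of
\cite{jana} plus $\Delta_n(s)$, without a positive lower bound on $f$, the
condition $\gamma^*>1/2$, or sample splitting. Optimizing over a finite net
instead removes the remaining logarithm.
\item \textbf{Matching lower bound:} Both terms are necessary, even if the
location of the dark point is revealed and $\sigma^2$ is known within a factor
of two. The hard signals for the second term are single-index functions with a
known index.
\item \textbf{Scope of the obstruction:} The dependence on $d$ persists when the
dark point is the center of the domain. It disappears when the signal vanishes
on a set of fixed positive volume.
\end{enumerate}

\subsection{Related literature}

Malekian, Xing and Maleki \cite{mxm} found the minimax rate
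$((1\vee\sigma^4)/n)^{2\beta/(2\beta+1)}$ for \eqref{eq:model} when $d=1$,
$\sigma$ is known and $f$ is bounded below. Jana \cite{jana} treated composition
classes, and \cite{xjm} treated models with a forward operator. We know of no
minimax result for \eqref{eq:model} with unknown $\sigma$. Unknown noise levels
have been studied in deconvolution \cite{bm} and in high-dimensional denoising
\cite{shen}, with different sources of identification. Subtracting the darkest
value in a scene is an old device in remote sensing \cite{chavez}, and a similar
condition identifies mixture proportions \cite{bls}.

The closest statistical problem is estimation of the minimum of a regression
function. Akhavan, Gogolashvili and Tsybakov \cite{agt} proved that its minimax
rate is $(\log n/n)^{\beta/(2\beta+d)}$ on H\"older classes, and that strong
convexity removes only the logarithm. We obtain a polynomially faster rate by
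using that $v-\sigma^2$ is a square. We use the classical fact that a
nonnegative smooth function has small slope where it is small \cite{glaeser}.
Ray and Schmidt-Hieber \cite{rsh1,rsh2} study level-dependent regularity of this
kind and its statistical consequences.

Dimension-free $L^2$ rates for compositions are due to \cite{sh,kl}, among
others. Juditsky, Lepski and Tsybakov \cite{jlt} showed that compositions can be
polynomially harder to estimate in the supremum norm than in $L^2$. We borrow
their device of composing a localized outer perturbation with an additive inner
function. In our problem the local difficulty determines the $L^2$ risk itself.

The Poisson loss, or I-divergence, was used for multiplicative noise in
\cite{st}, and shifted Poisson models are standard for cameras with read-out
noise \cite{shw}. We analyze this loss by the exponential-moment method, as in
\cite{zhang}. Graded meshes are a classical tool of spline approximation
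\cite{rice}.

\subsection{Notations}

Constants $c,C>0$ depend only on the function class and on any indicated
subscripts, and may change between occurrences. They never depend on $n\ge3$,
$s$, $\sigma$ or $f$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if
also $b\lesssim a$. For functions, $\|\cdot\|_p$ is the norm of
$L^p([0,1]^d)$. For random variables, $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. Lebesgue
measure is $|A|$, and $\cN(\delta,\cG)$ is the covering number of $\cG$ in
$\|\cdot\|_\infty$, with centers in $\cG$.

\subsection{Organization of our paper}

Section~\ref{sec:theory} defines the estimators and states the results.
Section~\ref{sec:overview} explains the proofs and states the three main lemmas.
The appendices give complete proofs.

\section{Theoretical contributions}\label{sec:theory}

\subsection{Relevant definitions for the target functions and the estimators}

\begin{definition}[Hierarchical compositions \cite{kl}]
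A function $g:\R^t\to\R$ is \emph{$(\alpha,M)$-smooth} if its partial
derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, and
those of the highest order are H\"older continuous with exponent
$\alpha-\lceil\alpha\rceil+1$ and constant $M$. Fix $M>0$ and a finite set
$\cP\subset(1,\infty)\times\{1,\dots,d\}$. The class $\cH(d,1,\cP)$ consists of
the $(\alpha,M)$-smooth functions of $t$ coordinates of $\bx$, with
$(\alpha,t)\in\cP$. For $l\ge2$, the class $\cH(d,l,\cP)$ consists of the
functions $g(f_1,\dots,f_t)$ with $(\alpha,t)\in\cP$, $g$ being
$(\alpha,M)$-smooth, and $f_j\in\cH(d,l-1,\cP)$. Put
\[
\cH_0=\Big\{f\in\cH(d,l,\cP):\min_{[0,1]^d}f=0\Big\},\qquad
\gamma^*=\min_{(\alpha,t)\in\cP}\frac\alpha t,\qquad
\beta=\min_{(\alpha,t)\in\cP}\alpha .
\]
\end{definition}

The choice $l=1$, $\cP=\{(\beta,d)\}$ gives the ordinary H\"older class. We
always have $\gamma^*\ge\beta/d$. We use three known facts.
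\begin{itemize}
\item[(F1)] Every $f\in\cH(d,l,\cP)$ is $(\beta,C)$-smooth, by the chain rule.
\item[(F2)] $\log\cN(\delta,\cH_0)\lesssim\delta^{-1/\gamma^*}$. This follows
from the entropy bound $C\delta^{-t/\alpha}$ for each component \cite{kt}, since
the components are Lipschitz and there are finitely many composition trees.
\item[(F3)] There are constants $c_1,\dots,c_5$ such that, for each integer
$N\ge2$, every $f\in\cH(d,l,\cP)$ is uniformly within $c_5N^{-2\gamma^*}$ on
$[0,1]^d$ of a ReLU network of depth $c_1$ and width $c_2N$ with parameters
bounded by $c_3N^{c_4}$. See \cite{fg}, restated in \cite[Lemma~1]{jana}.
\end{itemize}
Let $\cG_N$ be the class of all networks of the size in (F3), with outputs
clipped to $[0,M]$.

\begin{definition}[Calibration rate]
Let $s_n=n^{-1/(2\beta+d-2)}$. For $0<s\le1$ define
\begin{equation}\label{eq:Delta}
\Delta_n(s)=\begin{cases}
(s^4/n)^{\frac{\beta+1}{2\beta+2+d}}, & s\ge s_n,\\[2pt]
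s^2\wedge s^{2-d/2}n^{-1/2}, & s<s_n,\ d\le3,\\[2pt]
s^2\wedge\{n\log(es_n/s)\}^{-1/2}, & s<s_n,\ d=4,\\[2pt]
s^2\wedge n^{-\frac{\beta+1}{2\beta+d-2}}, & s<s_n,\ d\ge5.
\end{cases}
\end{equation}
\end{definition}
Every branch equals $s_n^{\beta+1}$ at $s=s_n$. The function $\Delta_n(s)$ is
nondecreasing, and $\Delta_n(s)/s^2$ is nonincreasing and at most one.

\begin{definition}[Graded projection estimator]\label{def:mesh}
Put $r=\lceil\beta\rceil-1$, $b=\beta\wedge2$ and
$q=(\beta+b)/(\beta+1)\in(1,4/3]$. For $h\in[n^{-1/d},1]$, let
$m=\lceil h^{-1/q}\rceil$ and cut $[0,1]$ at the points $\frac12(k/m)^q$ and
$1-\frac12(k/m)^q$, $0\le k\le m$. Products of the resulting intervals partition
$[0,1]^d$ into \emph{cells}. Let $K_h$ be the kernel of the $L^2$ projection
onto functions that, on each cell, are polynomials of degree at most $2r$ in
each variable. Define
\[
\hat v_h(\bx)=\frac1n\sum_{i=1}^ny_i^2K_h(\bx,\bx_i).
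\]
\end{definition}

\subsection{Error upper bounds for blind estimators}

\begin{assumption}\label{as:model}
In \eqref{eq:model}, the $\bx_i$ are uniform on $[0,1]^d$, and all
$\bx_i,\xi_i,\tau_i$ are independent. The unknown parameters satisfy
$f\in\cH_0$ and $0\le\sigma\le s$, where $s\in(0,1]$ may depend on $n$.
\end{assumption}

We estimate $v$ by $\hat v=\hat v_h$, where
\[
h=\begin{cases}
(s^4/n)^{1/(2\beta+2+d)}, & s\ge s_n,\\
s\vee n^{-1/d}, & s<s_n,\ d\le3,\\
s_n, & s<s_n,\ d\ge5.
\end{cases}
\]
If $s<s_n$ and $d=4$, we instead take $\hat v=J^{-1}\sum_{j=1}^J\hat v_{h_j}$,
where $h_j=2^{j-1}(s\vee n^{-1/4})$ and $J$ is the largest index with
$h_J\le s_n$. In all cases, $\hat\sigma^2$ is $\inf_{\bx}\hat v(\bx)$ clipped to
$[0,s^2]$.

\begin{theorem}[Error upper bound for the noise level]\label{thm:sigma}
Under Assumption~\ref{as:model},
\[
\|\hat\sigma^2-\sigma^2\|_{L^2}\le C\Delta_n(s).
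\]
\end{theorem}

To estimate $f$, we minimize the following Poisson loss with shift $\lambda>0$:
\begin{equation}\label{eq:loss}
\hat\ell(g)=\frac1n\sum_{i=1}^n\Big[g(\bx_i)^2-
(y_i^2-\hat\sigma^2+\lambda)\log\{g(\bx_i)^2+\lambda\}\Big].
\end{equation}

\begin{theorem}[Error upper bound for blind despeckling]\label{thm:f}
Under Assumption~\ref{as:model}, a minimizer $\hat f$ of \eqref{eq:loss} over
$\cG$ satisfies $\E\|\hat f-f\|_2^2\le C\lambda$ in each of the following cases.
\begin{itemize}
\item[(a)] $\lambda=(\log n/n)^{\frac{2\gamma^*}{2\gamma^*+1}}+\Delta_n(s)$, and
$\cG$ is the DNN class $\cG_N$ with $N=2\vee\lceil\lambda^{-1/(4\gamma^*)}\rceil$.
\item[(b)] $\lambda=n^{-\frac{2\gamma^*}{2\gamma^*+1}}+\Delta_n(s)$, and $\cG$
is a minimal $\sqrt\lambda$-net of $\cH_0$ in $\|\cdot\|_\infty$.
\end{itemize}
\end{theorem}

The bound $s$ need not be supplied, except at very low noise levels.

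\begin{proposition}[Adaptation to the noise level]\label{prop:adapt}
Fix $0<\varepsilon<1/d$. There is a single estimator such that, for all
$f\in\cH_0$ and $\sigma\in[0,1]$,
\[
\E\|\hat f-f\|_2^2\le C_\varepsilon\Big\{n^{-\frac{2\gamma^*}{2\gamma^*+1}}
+\Delta_n(\sigma\vee n^{-\varepsilon})\Big\}.
\]
\end{proposition}

For comparison, we record two settings in which vanishing signals still admit a
dimension-free rate.

\begin{proposition}[Dimension-free benchmarks]\label{prop:bench}
Let $s=1$. Suppose that $\sigma$ is known, or that
$|\{\bx\in[0,1]^d:f(\bx)=0\}|\ge\mu$ for a known constant $\mu>0$. Then some
estimator satisfies $\E\|\hat f-f\|_2^2\le Cn^{-2\gamma^*/(4\gamma^*+1)}$, where
$C$ may depend on $\mu$.
\end{proposition}

\subsection{Impossibility results for blind despeckling}

\begin{assumption}\label{as:deep}
Let $\bar t=\max\{t:(\alpha,t)\in\cP\}$. There is a pair $(\beta,t_0)\in\cP$
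with $d\le t_0\bar t^{\,l-1}$.
\end{assumption}

\begin{remark}[Explanation of the assumption]
The condition allows a roughest component to receive input from all $d$
variables. It holds for H\"older classes, and for every $\cP$ with $\bar t\ge2$
once $l\ge1+\log_2d$. If $\cP=\{(\beta,t)\}$, it reads $d\le t^l$, which says
only that a member of the class can depend on every coordinate.
\end{remark}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under Assumptions~\ref{as:model} and~\ref{as:deep},
\begin{align*}
\inf_{\hat\sigma^2}\sup_{f\in\cH_0,\,\sigma\le s}\E|\hat\sigma^2-\sigma^2|
&\ge c\,\Delta_n(s),\\
\inf_{\hat f}\sup_{f\in\cH_0,\,\sigma\le s}\E\|\hat f-f\|_2^2
&\ge c\Big\{n^{-\frac{2\gamma^*}{2\gamma^*+1}}+\Delta_n(s)\Big\}.
\end{align*}
Both bounds remain true under the restrictions $f(\boldsymbol 0)=0$ and
$s^2/2\le\sigma^2\le s^2$.
\end{theorem}

By Theorems~\ref{thm:sigma} and~\ref{thm:f}(b), both bounds are sharp up to
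constants.

\begin{remark}[Return of the curse of dimensionality]
At $s=1$ the minimax risk is of order $n^{-(\beta+1)/(2\beta+2+d)}$, which does
not involve $\gamma^*$. Since
\[
\frac{\beta+1}{2\beta+2+d}<\frac{2\beta}{4\beta+d}\le
\frac{2\gamma^*}{4\gamma^*+1},
\]
Proposition~\ref{prop:bench} shows that not knowing $\sigma$ always costs a
power of $n$. For example, let $\cP=\{(2,2)\}$, $l=5$ and $d=30$. The rate in
\cite{jana} is $n^{-2/3}$. With dark points and known $\sigma$, the risk is
$O(n^{-2/5})$. The blind risk is of order $n^{-1/12}$, exactly as for all
$(2,M)$-smooth signals in thirty variables.
\end{remark}

\begin{remark}[The critical dimension]
For $d\le3$, $\Delta_n(s)$ decreases polynomially as $s$ decreases. For $d\ge5$,
it is constant on $s_n^{(\beta+1)/2}\le s\le s_n$. In this range the accuracy is
limited by the speckle around the dark point. If $\gamma^*>1/2$, as in
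\cite{jana}, and $d\ge4$, then the rate $n^{-2\gamma^*/(2\gamma^*+1)}$ is
attainable blindly if and only if $s^2\lesssim n^{-2\gamma^*/(2\gamma^*+1)}$.
\end{remark}

The hard signals in Theorem~\ref{thm:lower} vanish at a vertex of the cube, as
does every member of $\cH_0$ that is monotone in each coordinate. The dependence
on $d$ does not, however, come from the boundary alone.

\begin{proposition}[Interior dark point]\label{prop:interior}
Let $s=1$ and $l\ge2$, and let Assumptions~\ref{as:model} and~\ref{as:deep}
hold. Even if $f$ is known to vanish at the center of the cube, both minimax
risks in Theorem~\ref{thm:lower} are at least
$c\,n^{-(\beta+1)/(2\beta+2+d/2)}$.
\end{proposition}

\begin{remark}[Limitations]
We do not determine the exact exponent on the smaller class of
Proposition~\ref{prop:interior}. Throughout, $d$ is fixed, the class parameters
are known, and \eqref{eq:loss} is minimized exactly. Our design is random and
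uniform, whereas the main theorems of \cite{jana} use a fixed design.
\end{remark}

\section{Proof overview via errors relative to the signal}\label{sec:overview}

To estimate $\min v$, we do not need $\hat v$ to be accurate where $f$ is large,
because an error below $f(\bx)^2$ cannot push $\hat v(\bx)$ under $\sigma^2$.
More precisely, for any random $E\ge0$,
\begin{equation}\label{eq:principle}
|\hat v-v|\le\tfrac12f^2+E\,(1+f^2/s^2)\ \text{ on }[0,1]^d
\quad\Longrightarrow\quad|\hat\sigma^2-\sigma^2|\le s^2\wedge2E .
\end{equation}
If $E\ge s^2/2$, this follows from the clipping. Otherwise
$\hat v\ge\sigma^2-E$ everywhere, and $\hat v\le\sigma^2+E$ at a zero of $f$.

The next two lemmas give bounds of this form. The first contains the gain of one
derivative. The second has no logarithm, because the cells grow away from the
$2^d$ vertices.

\begin{lemma}\label{lem:bias}
For all $\bx\in[0,1]^d$, we have
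$|\E\hat v_h(\bx)-v(\bx)|\le\frac12f(\bx)^2+Ch^{\beta+1}$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\zeta_h=\hat v_h-\E\hat v_h$ and $a=(q-1)/(4q)$. Let $\rho(\bx)$ be the
$\ell_\infty$ distance from $\bx$ to the nearest vertex. There is a random
variable $Z_h$, with $\|Z_h\|_{L^p}\le C_p$ for every $p<\infty$, such that for
all $\bx\in[0,1]^d$,
\[
|\zeta_h(\bx)|\le Z_h\,\frac{\sigma^2+h^2+f(\bx)^2}{\sqrt{nh^d}}\,
\Big(1+\frac{\rho(\bx)}h\Big)^{-a}.
\]
\end{lemma}

The excess Gaussian likelihood is quartic in the signal near zero when
$\sigma>0$. The loss \eqref{eq:loss} has a quadratic excess down to signal level
$\sqrt\lambda$, which gives the following oracle inequality.

\begin{lemma}\label{lem:oracle}
Let $0<\lambda\le2$. Let $\cG$ be a class of $[0,M]$-valued functions containing
some $g_0$ with $\|g_0-f\|_\infty\lesssim\sqrt\lambda$. Let $\hat\sigma^2$ be
any statistic with values in $[0,s^2]$. Then a minimizer $\hat f$ of
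\eqref{eq:loss} over $\cG$ satisfies
\[
\E\|\hat f-f\|_2^2\lesssim\lambda+\frac{\E(\hat\sigma^2-\sigma^2)^2}\lambda+
\Big(1+\frac{s^4}\lambda\Big)\frac{\log\cN(\lambda^{3/2},\cG)}n .
\]
\end{lemma}

For the lower bound, we take a signal that grows linearly from the origin and
also vanishes on half of the cube. We move an amount $\delta$ from $\sigma^2$
into $f^2$, except within distance of order $h$ of the origin. Smoothness
permits $\delta\asymp h^{\beta+1}$. The signal then changes by $\sqrt\delta$ on
half of the cube, while the Kullback--Leibler divergence is at most of order
\begin{equation}\label{eq:info}
n\delta^2\int_0^{2h}\frac{u^{d-1}}{(s^2+u^2)^2}\,du .
\end{equation}
For $s\ll h$, this integral is dominated by $u\asymp s$ if $d<4$ and by
$u\asymp h$ if $d>4$. For $d=4$ all intermediate scales contribute equally,
which is why the estimator averages over bandwidths in that case.

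\appendices

\section{Proof of Theorem~\ref{thm:sigma}}

Lemmas~\ref{lem:bias}--\ref{lem:oracle} are proved in Appendix~\ref{app:tech}.
We use the following consequence of Rosenthal's inequality \cite{ros}. Since
$y_i^2/v(\bx_i)$ is conditionally $\chi^2_1$, for bounded $\psi$ and $p\ge2$,
\begin{equation}\label{eq:ros}
\Big\|\frac1n\sum_iy_i^2\psi(\bx_i)-\int v\psi\Big\|_{L^p}\le
C_p\big(n^{-1/2}\|v\psi\|_2+n^{-1+1/p}\|v\psi\|_p\big).
\end{equation}

\subsection{The cases with a single bandwidth}

By Lemmas~\ref{lem:bias} and~\ref{lem:noise}, we may apply \eqref{eq:principle}
with $E=Ch^{\beta+1}+Z_h(s^2+h^2)/\sqrt{nh^d}$. Hence
\[
\|\hat\sigma^2-\sigma^2\|_{L^2}\lesssim
s^2\wedge\Big\{h^{\beta+1}+\frac{s^2+h^2}{\sqrt{nh^d}}\Big\}.
\]
If $s\ge s_n$, then $n^{-1/d}\le s_n\le h\le s$ and
$s^2/\sqrt{nh^d}=h^{\beta+1}=\Delta_n(s)$. If $s<s_n$ and $d\ge5$, then
$h=s_n>s$ and $h^2/\sqrt{nh^d}=s_n^{\beta+1}$. If $n^{-1/d}\le s<s_n$ and
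$d\le3$, then $h=s$ and $s^{\beta+1}\le s^{2-d/2}n^{-1/2}$. If $s<n^{-1/d}$ and
$d\le3$, then $\Delta_n(s)=s^2$. In each case the bound is
$\lesssim\Delta_n(s)$.

\subsection{The critical dimension}

Let $d=4$ and $s<s_n$. Put $\eta_j=\sqrt n\,\zeta_{h_j}$. We claim that
\begin{equation}\label{eq:four}
\Big|\sum_{j=1}^J\eta_j(\bx)\Big|\le W\Big(1+\frac{f(\bx)^2}{h_1^2}\Big)
\quad\text{for all }\bx,\qquad\text{where }\|W\|_{L^4}\lesssim\sqrt J .
\end{equation}
By symmetry it suffices to treat $\bx\in[0,1/2]^4$, where
$\rho=\rho(\bx)=\|\bx\|_\infty$. Let $Z^*=\max_jZ_{h_j}$, so that
$\|Z^*\|_{L^4}\lesssim J^{1/4}$. As $\sigma\le h_j$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:eta}
|\eta_j(\bx)|\le Z^*\{2+f(\bx)^2/h_j^2\}(1+\rho/h_j)^{-a}.
\end{equation}
Let $j(\bx)$ be the first index with $h_j\ge8\{\rho+f(\boldsymbol0)\}$, or $J+1$
if there is none.

\emph{Scales $j<j(\bx)$.} Since $f$ is Lipschitz, each such $j$ satisfies
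$h_j\le C\rho$ or $h_j\le Cf(\bx)$. Over indices of the first kind, the factors
$(1+\rho/h_j)^{-a}$ have a bounded sum. For those of the second kind,
$1\lesssim f(\bx)^2/h_j^2$. As $\sum_jh_j^{-2}\le2h_1^{-2}$, these scales
contribute at most $CZ^*\{1+f(\bx)^2/h_1^2\}$.

\emph{Scales $j\ge j(\bx)$.} The cell at the origin contains $[0,h_j/8]^4$,
hence $\bx$, and lies in $[0,h_j]^4$. On this cell $f\lesssim h_j$, so by
\eqref{eq:eta} the polynomial $\eta_j$ is bounded by $CZ^*$. Markov's inequality
for polynomials gives
$|\eta_j(\bx)-\eta_j(\boldsymbol0)|\lesssim Z^*\rho/h_j$. These differences sum
to at most $CZ^*$. Since $j(\bx)\ge j(\boldsymbol0)$, it remains to bound
\[
S=\max_{j(\boldsymbol0)\le i\le J}\Big|\sum_{j=i}^J\eta_j(\boldsymbol0)\Big|,
\]
where an empty maximum is zero.

For $j(\boldsymbol0)\le i\le k\le J$, let
$\psi=\sum_{j=i}^kK_{h_j}(\boldsymbol0,\cdot)$. The $j$th kernel is
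$O(h_j^{-4})$ and is supported in $[0,h_j]^4$. Therefore
\[
|\psi(\bz)|\lesssim(h_i+\|\bz\|_\infty)^{-4}\,\mathbf 1\{\|\bz\|_\infty\le h_k\},
\qquad v(\bz)\lesssim(h_i+\|\bz\|_\infty)^2 .
\]
It follows that $\|v\psi\|_2^2\lesssim k-i+1$ and
$\|v\psi\|_4\lesssim h_i^{-1}\le n^{1/4}$. By \eqref{eq:ros},
$\|\sum_{j=i}^k\eta_j(\boldsymbol0)\|_{L^4}\lesssim\sqrt{k-i+1}$.

For each $\nu\ge0$, cut $\{j(\boldsymbol0),\dots,J\}$ into blocks of length
$2^\nu$, starting from $J$. There are at most $J2^{-\nu}$ full blocks. Each set
$\{i,\dots,J\}$ is a disjoint union of at most one full block of each length.
Hence
\[
\|S\|_{L^4}\lesssim\sum_{\nu:\,2^\nu\le J}(J2^{-\nu})^{1/4}2^{\nu/2}
\lesssim\sqrt J,
\]
which proves \eqref{eq:four}.

We have $\sum_jh_j^{\beta+1}\lesssim s_n^{\beta+1}=n^{-1/2}$ and $h_1\ge s$. So
\eqref{eq:principle} applies with $E=(C+W)/(J\sqrt n)$, and
$\|\hat\sigma^2-\sigma^2\|_{L^2}\lesssim s^2\wedge(nJ)^{-1/2}$. If $s\ge1/n$,
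then $J\asymp\log(es_n/h_1)\asymp\log(es_n/s)$. If $s<1/n$, then
$\Delta_n(s)\asymp s^2$. The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:f}}

Write $\Delta=\Delta_n(s)$. We first note that
\begin{equation}\label{eq:Dlow}
\Delta\ge s^2\wedge(s^4/n)^{\frac{\beta+1}{2\beta+2+d}}.
\end{equation}
Only $s<s_n$ needs checking. The last expression equals
$s_n^{\beta+1}(s/s_n)^\vartheta$ with $\vartheta=2-2d/(2\beta+2+d)$. The second
entries of the minima in \eqref{eq:Delta} are $s_n^{\beta+1}$ times
$(s/s_n)^{2-d/2}$, $\{\log(es_n/s)\}^{-1/2}$ and $1$, respectively. Now use
$\vartheta\ge2-d/2$ for $d\le3$. For $d=4$, use $\vartheta\ge1$ and
$\log(ex)\le x$. For $d\ge5$, use $\vartheta>0$.

Put $\Lambda=\log n$ in case (a) and $\Lambda=1$ in case (b). In both cases
$\cG$ approximates $f$ within $C\sqrt\lambda$, and
\[
\log\cN(\lambda^{3/2},\cG)\lesssim\Lambda\lambda^{-1/(2\gamma^*)}.
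\]
In case (b) this is (F2). In case (a), the approximation is (F3). The entropy
bound follows by discretizing the $O(N^2)$ parameters, in which the network is
Lipschitz with a constant polynomial in $N$.

By Theorem~\ref{thm:sigma}, $\E(\hat\sigma^2-\sigma^2)^2\lesssim\lambda^2$. The
choice of $\lambda$ gives $\Lambda\lambda^{-1/(2\gamma^*)}/n\le\lambda$. If
$s^2\le\lambda$, then $s^4/\lambda\le1$ and Lemma~\ref{lem:oracle} finishes the
proof.

Otherwise $\Delta<s^2$, so \eqref{eq:Dlow} gives
$s^4/n\le\Delta^{2+d/(\beta+1)}$. Moreover
$d/(\beta+1)>d/(2\beta)\ge1/(2\gamma^*)$, and $\Delta\le\Delta_n(1)$ is
polynomially small in $n$. Thus
$s^4\Lambda/n\lesssim\Delta^{2+1/(2\gamma^*)}\le\lambda^{2+1/(2\gamma^*)}$, and
every term in Lemma~\ref{lem:oracle} is again $O(\lambda)$. \qed

\section{Proofs of Propositions~\ref{prop:adapt} and~\ref{prop:bench}}

\subsection{Proof of Proposition~\ref{prop:adapt}}

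Let $h=n^{-\varepsilon}$. Since $nh^d$ is a positive power of $n$,
Lemma~\ref{lem:noise} shows that $Z_h\le\frac12\sqrt{nh^d}$ with probability at
least $1-C_\varepsilon/n$. On this event
$|\hat v_h-v|\le f^2+\sigma^2/2+C_1h^2$ for a constant $C_1$. Therefore
$T=2\inf\hat v_h+(2C_1+1)h^2$ satisfies
\[
\sigma^2+h^2\le T\le C(\sigma^2+h^2).
\]
Let $\hat s$ be the smallest number in $\{1,1/2,1/4,\dots\}$ with
$\hat s^2\ge T\vee h^2$, or $1$ if there is none. Use the estimator of
Theorem~\ref{thm:f}(b) with $s=\hat s$.

On the event above, $\hat s$ lies in a deterministic set of $O(1)$ values in
$[\sigma\vee h,C(\sigma\vee h)]$. Bound the loss by the sum of the losses at
these values. Then apply Theorem~\ref{thm:f}(b) and the monotonicity of
$\Delta_n(s)/s^2$. The complementary event contributes at most
$M^2C_\varepsilon/n$. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

Let $\lambda=n^{-2\gamma^*/(4\gamma^*+1)}$, and let $\cG$ be a minimal
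$\sqrt\lambda$-net of $\cH_0$. By (F2), $\log(2\,\#\cG)\lesssim n\lambda^2$. By
Lemma~\ref{lem:oracle}, it suffices to find $\hat\sigma^2$ with
$\|\hat\sigma^2-\sigma^2\|_{L^2}\lesssim\lambda$. This is trivial if $\sigma$ is
known.

In the second case, let $A_g=\{\bx\in[0,1]^d:g(\bx)\le\sqrt\lambda\}$ and
\[
\hat\sigma^2=1\wedge\min_{g\in\cG:\,|A_g|\ge\mu}\
\frac1{n|A_g|}\sum_iy_i^2\mathbf 1\{\bx_i\in A_g\}.
\]
Each average has mean at least $\sigma^2$. For the $g$ nearest to $f$, we have
$\{f=0\}\subset A_g\subset\{f\le2\sqrt\lambda\}$, so this $g$ is included and
its mean is at most $\sigma^2+4\lambda$. The summands are subexponential with
norm $O(1/\mu)$. By Bernstein's inequality and a union bound, the largest
deviation of an average from its mean has $L^2$ norm at most $C_\mu\lambda$.
\qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:interior}}

\subsection{Two smooth profiles}

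Fix $\Phi:[0,\infty)\to[0,\infty)$ that is positive and $C^\infty$ on $(0,1/2)$,
with $\Phi(u)=u$ for $u\le1/8$ and $\Phi(u)=(1/2-u)_+^{r+2}$ for $u\ge3/8$. Fix
a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. For $0<h\le1/16$, put $\epsilon=h^{\beta+1}$ and
\[
G_0(u)=\sqrt{\Phi(u)^2+\epsilon\chi(u/h)},\qquad G_1(u)=\Phi(u).
\]
Both equal $u$ on $[0,h]$. Continue them to $u<0$ by one fixed smooth function
of bounded support that equals $u$ near zero.

We claim that $G_0$ and $G_1$ are $(\beta,C)$-smooth, uniformly in $h$. This is
clear for $G_1$. The function $G_0$ is of class $C^{r+1}$, so it suffices to
check the bounds on three intervals.

On $[h,1/8]$, we have $G_0(u)-u=u\{\sqrt{1+w(u)}-1\}$ with
$w(u)=\epsilon\chi(u/h)/u^2\in[0,1]$. Derivatives of $\chi(u/h)$ vanish for
$u>2h$, so $|w^{(j)}(u)|\lesssim\epsilon u^{-2-j}$. By the chain and product
rules,
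\[
|(G_0-u)^{(j)}|\lesssim\epsilon u^{-1-j}\le h^{\beta-j},\qquad0\le j\le r+1 .
\]
Thus the derivatives up to order $r$ are bounded, and
\[
|G_0^{(r)}(u)-G_0^{(r)}(u')|\lesssim
h^{\beta-r}\wedge h^{\beta-r-1}|u-u'|\le|u-u'|^{\beta-r}.
\]

On $[1/8,3/8]$, we have $G_0=\sqrt{\Phi^2+\epsilon}$ with $\Phi$ bounded below,
so all derivatives up to order $r+1$ are bounded.

On $[3/8,\infty)$, we have $G_0(u)=\nu^{r+2}\Psi((1/2-u)/\nu)$, where
$\nu=\epsilon^{1/(2r+4)}$ and $\Psi(z)=(1+z_+^{2r+4})^{1/2}$. For $j\le r+1$ we
have $|\Psi^{(j)}(z)|\lesssim(1+z_+)^{r+2-j}$. Hence
$|G_0^{(j)}|\lesssim(\nu+1/8)^{r+2-j}\lesssim1$. This proves the claim.

\subsection{The hypotheses}

Let $U(\bx)=\sum_{j=1}^d\phi(x_j)$, where $\phi(z)=z/d$ for
Theorem~\ref{thm:lower} and $\phi(z)=32(z-1/2)^2$ for
Proposition~\ref{prop:interior}. For a small constant $\kappa\in(0,1]$, set
\[
f_i=\kappa G_i\circ U\quad(i=0,1),\qquad\delta=\kappa^2\epsilon,\qquad
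\sigma_0^2=s^2-\delta,\qquad\sigma_1^2=s^2 .
\]
Our choices of $h$ will ensure $\delta\le s^2/2$. Both signals are nonnegative
and vanish where $U=0$.

We check that they agree on the cube with members of $\cH(d,l,\cP)$. If $l=1$,
then $t_0=d$ and $U$ is linear, so this holds for small $\kappa$. If $l\ge2$,
split the coordinates into $t_0$ blocks $B$, possibly empty, of size at most
$\bar t^{\,l-1}$. A fixed polynomial, multiplied by a smooth cutoff and a small
constant, is an admissible component. A $\bar t$-ary tree of such components of
depth $l-1$ therefore computes $\kappa_1\sum_{j\in B}\phi(x_j)$ on the cube, for
a constant $\kappa_1>0$ common to all blocks. As the top component take
$\bz\mapsto\kappa G_i(\kappa_1^{-1}\sum_{j\le t_0}z_j)$, which is
$(\beta,M)$-smooth for small $\kappa$.

On $\{U\ge1/2\}$, a set of volume at least $1/2$, we have $f_0=\sqrt\delta$ and
$f_1=0$. So
\[
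\|f_0-f_1\|_2^2\ge\delta/2,\qquad\sigma_1^2-\sigma_0^2=\delta .
\]
The conditional variances satisfy $v_1-v_0=\delta\{1-\chi(U/h)\}$. This vanishes
for $U\ge2h$, and for $U\le2h$ we have $v_0\ge s^2/2+\kappa^2U^2$. When
$v_1\ge v_0$, the divergence of $N(0,v_1)$ from $N(0,v_0)$ is at most
$(v_1/v_0-1)^2/4$. The two sample laws therefore satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}\le n\epsilon^2\int_{\{U\le2h\}}\frac{d\bx}{(s^2+U(\bx)^2)^2}.
\end{equation}
If this is at most $1/2$, Le Cam's two-point method \cite[Chapter~2]{tsy} bounds
both minimax risks below by $c\delta$.

\subsection{Choice of the scale}

For Theorem~\ref{thm:lower}, take $\epsilon=c_0\Delta$, where
$\Delta=\Delta_n(s)$ and $c_0$ is a small constant. Then $h\le1/16$ and
$\delta\le s^2/2$. The density of $U$ is at most $Cu^{d-1}$, so
$\mathrm{KL}\lesssim c_0^2n\Delta^2I$, where $I$ is the integral in
\eqref{eq:info}. We have $h\le\Delta^{1/(\beta+1)}$, and hence $h\le s_n$ when
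$s<s_n$. Direct integration gives
\[
I\lesssim\begin{cases}
\Delta^{d/(\beta+1)}s^{-4}, & s\ge s_n,\\
s^{d-4}, & s<s_n,\ d\le3,\\
\log(es_n/s), & s<s_n,\ d=4,\\
s_n^{d-4}, & s<s_n,\ d\ge5.
\end{cases}
\]
In each case \eqref{eq:Delta} gives $n\Delta^2I\lesssim1$. For small $c_0$ we
get $\mathrm{KL}\le1/2$, so both risks are at least $c\Delta$.

For Proposition~\ref{prop:interior}, the density of $U$ is at most
$Cu^{d/2-1}$ and $s=1$. Then \eqref{eq:KL} is $O(nh^{2\beta+2+d/2})$. Taking
$h=c_0n^{-1/(2\beta+2+d/2)}$ proves the proposition.

\subsection{The regression term}

This is the usual hypercube argument, adapted so that the signals have a zero.
Choose $(\alpha,t)\in\cP$ with $\alpha/t=\gamma^*$, and take $\sigma=s$. Let
$F\ge0$ be smooth and compactly supported on $\R^t$, with $F(\boldsymbol0)=0$
and $F=1$ on $[1/2,1]^t$. Split $[1/2,1]^t$ into $k^t$ equal cubes, where
$k=\lceil n^{1/(2\alpha+t)}\rceil$. In the $j$th cube place a rescaled copy
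$\varphi_j$ of a fixed nonnegative smooth bump, with height $c_0k^{-\alpha}$.

For small $\kappa$, the functions $\kappa(F+\sum_j\omega_j\varphi_j)$ of
$(x_1,\dots,x_t)$, with $\omega_j\in\{0,1\}$, belong to $\cH_0$: use components
that are linear on $[0,1]^t$ at the higher levels. Changing one $\omega_j$ moves
the signal by a squared distance of order $c_0^2k^{-2\alpha-t}$. It gives a
divergence $O(c_0^2nk^{-2\alpha-t})=O(c_0^2)$, because $v\ge\kappa^2$ on the
bumps. For small $c_0$, Assouad's lemma \cite[Theorem~2.12]{tsy} bounds the risk
below by $ck^{-2\alpha}\asymp n^{-2\gamma^*/(2\gamma^*+1)}$. This completes the
proof of Theorem~\ref{thm:lower}. \qed

\section{Proof of technical results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:bias}}

In Definition~\ref{def:mesh}, the $k$th interval from the nearer endpoint has
length $\asymp hk^{q-1}$. The two \emph{end intervals} have length at most $h$.
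Every other interval $I$, called \emph{inner}, has length at most $h^{1/q}$ and
is at distance at least $|I|/2$ from $\{0,1\}$. Put $\omega(I)=|I|$ for end
intervals and $\omega(I)=|I|^b$ for inner ones. Since $b\ge q$, we have
$|I|^\beta\le\omega(I)\le h$.

Let $g$ be the restriction of $f$ to a coordinate line in the cube. Then
\begin{equation}\label{eq:osc}
g(z')\lesssim g(z)+\omega(I)\qquad\text{for }z,z'\in I .
\end{equation}
For end intervals this is the Lipschitz property. For inner intervals, (F1) and
nonnegativity give
$0\le g(z\pm|I|/2)\le g(z)\pm g'(z)|I|/2+C|I|^b$. Hence
$|g'(z)||I|\lesssim g(z)+|I|^b$, and \eqref{eq:osc} follows by Taylor expansion.

Let $\Pi_I$ be the $L^2(I)$ projection onto polynomials of degree at most $2r$.
By scaling, its norm on $L^\infty(I)$ is a constant. Let $T$ be a Taylor
polynomial of $g$ of degree $r$ at a point of $I$. Then
$|g-T|\lesssim|I|^\beta$ on $I$, and $\Pi_IT^2=T^2$. So, for $z\in I$,
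\begin{equation}\label{eq:oned}
|\Pi_Ig^2(z)-g^2(z)|\lesssim\sup_I|g^2-T^2|
\lesssim|I|^\beta\big(\sup_Ig+|I|^\beta\big)
\lesssim|I|^\beta\{g(z)+\omega(I)\}.
\end{equation}

Now let $\bx$ lie in the cell $I_1\times\dots\times I_d$, with the coordinates
ordered so that the inner intervals come first. Let $\Pi_j$ be $\Pi_{I_j}$ acting
on coordinate $j$. Constants are reproduced, so on this cell
\[
\E\hat v_h-v=\sum_{j=1}^d\Pi_1\cdots\Pi_{j-1}(\Pi_j-\mathrm{Id})f^2 .
\]
Apply \eqref{eq:oned} in coordinate $j$, and then \eqref{eq:osc} in coordinates
$1,\dots,j-1$. The $j$th term at $\bx$ is at most
\[
C|I_j|^\beta\Big\{f(\bx)+\sum_{i\le j}\omega(I_i)\Big\}
\]
in absolute value. If $I_j$ is inner, then so is every $I_i$ with $i\le j$, and
$|I_j|^\beta\omega(I_i)\le h^{(\beta+b)/q}=h^{\beta+1}$. If $I_j$ is an end
interval, then $|I_j|^\beta\omega(I_i)\le h^\beta\cdot h$. The bias is therefore
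at most $Ch^{\beta/q}f(\bx)+Ch^{\beta+1}$. Finally,
$Ch^{\beta/q}f\le\frac12f^2+C'h^{2\beta/q}$ and $2\beta/q\ge\beta+1$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $Q$ be a cell whose intervals have positions $k_1,\dots,k_d$, counted from
the nearer endpoints, and put $k_Q=\prod_jk_j$. Then $|Q|\asymp h^dk_Q^{q-1}$,
so $n|Q|\gtrsim1$. On $Q\times Q$, the kernel $K_h(\bx,\bz)$ is $|Q|^{-1}$ times
a sum of boundedly many products $P(\bx)P(\bz)$ of rescaled tensor Legendre
polynomials, all uniformly bounded. Applying \eqref{eq:ros} to each
$\psi=|Q|^{-1}P\mathbf 1_Q$ gives
\[
\Big\|\sup_Q|\zeta_h|\Big\|_{L^p}\le C_p(n|Q|)^{-1/2}\sup_Qv .
\]
For every $\bx\in Q$, using \eqref{eq:osc} in each coordinate gives
$\sup_Qv\lesssim\sigma^2+h^2+f(\bx)^2$. Also $\rho(\bx)\le hk_Q^q$, so
$(1+\rho(\bx)/h)^a\le2k_Q^{(q-1)/4}$.

Let $Z_h$ be the smallest number for which the inequality of the lemma holds.
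Bounding the maximum over cells by a sum, we get
\[
\E Z_h^p\le C_p\sum_Qk_Q^{-p(q-1)/4}\le
C_p\Big(2\sum_{k\ge1}k^{-p(q-1)/4}\Big)^d .
\]
This is finite for $p>4/(q-1)$. Smaller $p$ follow by Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

For a $[0,M]$-valued function $g$, put $u=f^2+\lambda$, $w=g^2+\lambda$ and
\[
H_g=(\sqrt w-\sqrt u)^2,\qquad D_g=w-u-u\log(w/u).
\]
The inequalities $1-1/x\le\log x\le2(\sqrt x-1)$ give
$H_g\le D_g\le(w-u)^2/w$. We also have
\begin{equation}\label{eq:H}
H_g\le(g-f)^2\le2H_g+2\lambda,\qquad|\log(w/u)|\le2\sqrt{H_g/\lambda}.
\end{equation}
Let $\ell$ be the loss \eqref{eq:loss} with $\sigma^2$ in place of
$\hat\sigma^2$. Then $\ell(f)-\ell(g)$ is an average of $n$ independent copies
of
\[
X_g=-D_g+v(\xi^2-1)\log(w/u),
\]
where the functions are evaluated at a uniform point $\bx$, and $\xi$ is an
independent standard normal variable.

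\emph{Step 1: an exponential moment.} Let $\theta=c_0/(1+s^4/\lambda)$ for a
small constant $c_0$. Then $\theta\le c_0$, $\theta s^4\le c_0\lambda$ and
$\theta s^2\le c_0\sqrt\lambda$. We claim that
\begin{equation}\label{eq:mgf}
\Gamma:=\log\E[e^{\theta X_g}\mid\bx]\le-\theta H_g/2 .
\end{equation}
In this step $C$ does not depend on $c_0$. We use $v\le u+s^2$ and
$\lambda\le u,w\le C$.

Suppose that $w\ge u$, and put $z=\theta v\log(w/u)$. Then
$0\le z\le2\theta(u+s^2)\sqrt{H_g/u}$. Hence $z^2\le Cc_0\theta H_g$, and
$z\le1/4$ for small $c_0$. For such $z$ we have
$\log\E e^{z(\xi^2-1)}\le2z^2$. Therefore
$\Gamma\le-\theta H_g+Cc_0\theta H_g$, which gives \eqref{eq:mgf}.

Suppose that $w<u$, and put $L=\log(u/w)$ and $\bar L=L\wedge2$. Then
$D_g=u(L-1+e^{-L})$. For $z\ge0$, the function
\[
\varphi(z)=\log\E e^{-z(\xi^2-1)}=z-\tfrac12\log(1+2z)
\]
satisfies $0\le\varphi'(z)\le2z$. With $z_0=\theta uL$ and $z_1=\theta s^2L$,
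this gives $\varphi(\theta vL)\le\varphi(z_0)+2z_0z_1+z_1^2$. Consequently
\[
\Gamma\le\theta u(1-e^{-L})-\tfrac12\log(1+2z_0)+2z_0z_1+z_1^2 .
\]
Since $z_0\ge\theta u\bar L$, we have
$\frac12\log(1+2z_0)\ge\theta u\bar L-(\theta u\bar L)^2$. Since
$\lambda\le w=ue^{-L}$,
\[
2z_0z_1+z_1^2\le c_0\theta uL^2\big(2\sqrt u\,e^{-L/2}+e^{-L}\big)
\le Cc_0\theta u\bar L^2 .
\]
Moreover $\bar L-1+e^{-L}\ge\bar L^2/4$. For small $c_0$ these bounds give
$\Gamma\le-\theta u\bar L^2/8$. As $H_g=u(1-e^{-L/2})^2\le u\bar L^2/4$, this
proves \eqref{eq:mgf}.

\emph{Step 2: a uniform bound.} For small $c_0$ we have $\theta H_g/4\le1$. By
\eqref{eq:mgf} and $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E e^{\theta(X_g+H_g(\bx)/4)}\le\int e^{-\theta H_g/4}
\le\exp\Big(-\frac\theta8\int H_g\Big).
\]
Let $\cG'$ be a minimal $\lambda^{3/2}$-net of $\cG$, and write $P_n$ for the
average over the design points. Define
\[
V=\max_{g\in\cG'}\Big\{\ell(f)-\ell(g)+\tfrac14P_nH_g+\tfrac18\int H_g\Big\}.
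\]
Independence gives $\E e^{n\theta V}\le\#\cG'$, so
$\E V\le\log(\#\cG')/(n\theta)$.

\emph{Step 3: the estimated noise level.} Let $\epsilon=\sigma^2-\hat\sigma^2$.
By \eqref{eq:H}, for every $g$ and every sample,
\begin{equation}\label{eq:plug}
\big|\{\hat\ell(g)-\hat\ell(f)\}-\{\ell(g)-\ell(f)\}\big|
=|\epsilon\,P_n\log(w/u)|\le\tfrac14P_nH_g+4\epsilon^2/\lambda .
\end{equation}
Choose $\tilde g\in\cG'$ within $\lambda^{3/2}$ of $\hat f$. The $i$th summand
of \eqref{eq:loss} is Lipschitz in $g(\bx_i)\in[0,M]$ with constant
$2M+(y_i^2+3)/\sqrt\lambda$. So $R=|\hat\ell(\tilde g)-\hat\ell(\hat f)|$
satisfies $\E R\lesssim\lambda$. We now use the definition of $V$, then
\eqref{eq:plug} for $\tilde g$, then $\hat\ell(\hat f)\le\hat\ell(g_0)$, and
finally \eqref{eq:plug} for $g_0$:
\begin{align*}
\frac18\int H_{\tilde g}
&\le V+\hat\ell(\tilde g)-\hat\ell(f)+4\epsilon^2/\lambda\\
&\le V+R+\ell(g_0)-\ell(f)+\tfrac14P_nH_{g_0}+8\epsilon^2/\lambda .
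\end{align*}
Since $|g_0-f|\lesssim\sqrt\lambda$, we have $(g_0+f)^2\lesssim g_0^2+\lambda$.
Hence $H_{g_0}\le D_{g_0}\lesssim\lambda$, and
$\E\{\ell(g_0)-\ell(f)\}=\int D_{g_0}\lesssim\lambda$. Take expectations in the
last display. The lemma follows from \eqref{eq:H} and
$\|\hat f-\tilde g\|_2^2\le\lambda^3\le4\lambda$. \qed

\end{document}
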